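\documentclass{article}
\usepackage[a4paper, margin=1.3in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb, mathtools}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\bigo}{\mathcal{O}}
\newcommand{\prt}{\mathcal{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ML}{\hat{\sigma}_\textup{ML}^2}
\newcommand{\CV}{\hat{\sigma}_\textup{CV}^2}
\newcommand{\ICV}{\hat{\sigma}_\textup{ICV}^2}

\title{Rates of Scale Parameter Estimators under the Brownian Motion Prior:
A Short Proof by an Energy Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In Gaussian process interpolation, an estimated scale parameter sets the width
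of the credible intervals. For the Brownian motion prior, Naslidnyk, Kanagawa,
Karvonen and Mahsereci found that the maximum likelihood, leave-one-out
cross-validation and interior cross-validation estimators adapt to the
smoothness of the true function up to orders $1$, $3/2$ and $2$. We give one
short proof of all these rates, covering the upper bounds for H\"older functions
and the two-sided bounds for fractional Brownian motion and its integral. The
proof writes a leave-one-out term as the energy lost when two adjacent intervals
are merged. It needs no matrix inversion, no explicit posterior and no
covariance formula for the integrated process. For smoothness below $1/2$, we
show that the original deterministic statement needs a different hypothesis on
the design, and we prove it under the necessary and sufficient one.
\end{abstract}

\tableofcontents

\section{Introduction}

Gaussian process (GP) interpolation turns $N$ exact evaluations of a function
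$f$ into a prediction $m_N(x)$ and a variance $k_N(x)$ \citep{RW2006}. The
variance is determined by the kernel and the input points alone. It can
therefore reflect the actual error $f(x)-m_N(x)$ across functions of different
smoothness only if the kernel is fitted to the data.

\subsection{Scale parameter estimation}

The simplest fit multiplies the kernel by a number $\sigma^2$, chosen by maximum
likelihood (ML) or by leave-one-out cross-validation (CV). \citet{NKKM2025}
compared the two for the Brownian motion kernel. They also introduced interior
cross-validation (ICV), which does not score the first and last input points.
Their main result says that, for a function of smoothness $s$, each estimator
has the rate
\begin{equation}\label{eq:rate}
  N^{1-2\min\{s,s_*\}}, \qquad\text{where}\qquad
  s_* = \begin{cases}
    1 & \text{for ML},\\
    3/2 & \text{for CV},\\
    2 & \text{for ICV}.
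  \end{cases}
\end{equation}
This is an upper bound for H\"older functions (their Theorem~7 for CV, with
Theorems~8 and~14 for ML and ICV). It is the exact order of the expectation for
fractional Brownian motion and its integral (their Theorems~11, 12
and~15).\footnote{Theorem numbers follow the arXiv text of that paper.}

\subsection{Contributions}

We derive all six theorems from one identity. Define the \emph{energy} of $f$ on
an interval $I=[a,b]$ of length $|I|>0$ by
\begin{equation}\label{eq:energy}
  e(I) \coloneqq \frac{[f(b)-f(a)]^2}{b-a}.
\end{equation}
The leave-one-out term at the input point between two adjacent subintervals $I$
and $J$ is
\[
  e(I)+e(J)-e(I\cup J).
\]
For $s\le 1$, the energy has size $|I|^{2s-1}$. For $1<s\le2$, it equals
$\int_I (f')^2$ minus a remainder of size $|I|^{2s-1}$, and the integral cancels
from the leave-one-out term. Here ``size'' means an upper bound for H\"older
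functions and an exact power law in expectation for the random functions, so the
same reasoning serves both settings.

The original proof inverts the Gram matrix, derives the leave-one-out means and
variances, and bounds three kinds of rational expression in the spacings. In the
random setting it then computes six second moments from the covariance kernels
and estimates them by monotonicity arguments and binomial expansions. The proof
in Sections~\ref{sec:proof-energy}--\ref{sec:proof-random} has none of these
steps. It uses the independence of Brownian increments and the expansion of one
square, and it quotes no result of \citet{NKKM2025}.

We obtain the six theorems under their original hypotheses, except in one range
where they are false as stated. For $s<1/2$, the deterministic bounds do not
follow from a bound on the mesh size. Proposition~\ref{prop:sharp} gives a
counterexample and shows that the hypothesis we use instead is necessary for both
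CV and ML. We also recover the consequences for credible intervals, with a
correction in the same range of $s$.

Sections~\ref{sec:background} and~\ref{sec:setting} fix the notation.
Sections~\ref{sec:main} and~\ref{sec:credible} state the results,
Section~\ref{sec:conclusion} concludes, and Section~\ref{sec:proofs} contains the
proofs.

\subsection{Related work}

The closest work is \citet{NKKM2025}, to whom the rates~\eqref{eq:rate} are due,
as is the observation that the boundary limits the adaptation of CV. We know of
no other proof of their theorems.

\paragraph{Random setting.}
For a correctly specified Ornstein--Uhlenbeck model, ML was analysed by
\citet{Ying1991} and CV by \citet{Bachoc2017}.
\citet[Theorem~4.2]{Karvonen2021} found the order of the expected ML scale
estimator for Sobolev kernels that are at least as smooth as the true covariance.
For the Brownian motion kernel, the CV sum is essentially a weighted
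second-order quadratic variation. \citet{Begyn2005} proved limit theorems for
such variations on irregular partitions.

\paragraph{Deterministic setting.}
\citet{Karvonen2020} bounded the ML scale estimator for functions in Sobolev
spaces by means of kernel approximation theory; see also \citet{Wang2021}.

\paragraph{Ingredients of the proof.}
It is standard that adding a point raises the quadratic form of a Gaussian
likelihood by the squared standardised residual
\citep[see, e.g.,][]{SchabackWerner2006,XuStein2017}. \citet{NKKM2025} use this
fact in their Appendix~A to relate ML to leave-$p$-out CV. The equal-spacing case
of the three-term identity above also occurs in the proof of their Theorem~10 on
quadratic variation. They use neither for the rates. Measuring an interval
function by its failure to be additive is familiar from the sewing lemma
\citep{Gubinelli2004}, from which we borrow the symbol $\delta$. Our contribution
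is to see that these elementary devices suffice for all the rates.

\section{Background}\label{sec:background}

\subsection{Gaussian process interpolation}

Take a centred GP prior with kernel $k$ and a finite set $X$ of input points.
Write $f(X)$ for the vector of observations and $k(X,X)$ for the Gram matrix.
Under the prior, the conditional law of $f(x)$ given $f(X)$ is normal. Its mean
$m_X(x)$ is linear in $f(X)$, and its variance $k_X(x)$ does not depend on $f$.

\subsection{Kernel parameter estimation}

For $X=\{x_1,\dots,x_N\}$, the \emph{leave-one-out terms} are
\[
  q_n \coloneqq
  \frac{[f(x_n)-m_{X\setminus\{x_n\}}(x_n)]^2}{k_{X\setminus\{x_n\}}(x_n)} \ge 0.
\]
The three estimators of $\sigma^2$ in the model with kernel $\sigma^2k$ are
\[
  \ML = \frac{f(X)^\top k(X,X)^{-1}f(X)}{N}, \qquad
  \CV = \frac1N\sum_{n=1}^{N} q_n, \qquad
  \ICV = \frac1N\sum_{n=2}^{N-1} q_n .
\]

\section{Setting}\label{sec:setting}

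\subsection{Brownian motion kernel and partitions}

From now on $k(x,x')=\min(x,x')$ on $[0,T]$. For each $N\ge3$, the input set
$\prt_N=\{x_1,\dots,x_N\}$ satisfies $0=x_0<x_1<\dots<x_N=T$. The points depend
on $N$, and the sets need not be nested. Put
\[
  I_n \coloneqq [x_{n-1},x_n], \qquad h_n \coloneqq |I_n|, \qquad
  \|\prt_N\| \coloneqq \max_n h_n .
\]
The partitions are \emph{quasi-uniform} if $\max_n h_n/\min_n h_n$ is bounded in
$N$. In that case $h_n=\Theta(N^{-1})$ uniformly in $n$.

\subsection{H\"older spaces}

Let $l\ge0$ be an integer and $0<\alpha\le1$. We write $f\in C^{l,\alpha}([0,T])$
if $f$ has $l$ continuous derivatives and, for some \emph{H\"older constant} $L$,
\[
  |f^{(l)}(y)-f^{(l)}(z)| \le L|y-z|^{\alpha} \qquad\text{for all } y,z\in[0,T].
\]

\subsection{Fractional Brownian motion}

For $0<H<1$, fractional Brownian motion $B_H$ is the continuous centred GP with
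\begin{equation}\label{eq:fbm}
  B_H(0)=0 \qquad\text{and}\qquad \E[B_H(y)-B_H(z)]^2=|y-z|^{2H}.
\end{equation}
We set $F_{0,H}\coloneqq B_H$ and $F_{1,H}(x)\coloneqq\int_0^x B_H(z)\dd z$.
These are the processes with kernels $k_{0,H}$ and $k_{1,H}$ in
\citet{NKKM2025}.

\section{Main results}\label{sec:main}

\subsection{Deterministic setting}

\begin{theorem}[Rates in H\"older spaces]\label{thm:det}
Let $f\in C^{l,\alpha}([0,T])$ with $f(0)=0$, and put $s=l+\alpha$. If
$s\ge1/2$, assume that $\|\prt_N\|=\bigo(N^{-1})$. If $s<1/2$, assume instead
that
\begin{equation}\label{eq:spacing}
  \sum_{n=1}^N h_n^{2s-1}=\bigo(N^{2-2s}).
\end{equation}
Then
\begin{gather*}
  \CV=\bigo\big(N^{1-\min\{2s,3\}}\big), \qquad
  \ICV=\bigo\big(N^{1-\min\{2s,4\}}\big), \\
  \ML=\bigo\big(N^{1-\min\{2s,2\}}\big).
\end{gather*}
If $l\ge1$, then moreover $N\ML\to\int_0^T (f')^2$, so that
$\ML=\Theta(N^{-1})$ unless $f\equiv0$.
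\end{theorem}

The proof is in Section~\ref{sec:proof-det}. Quasi-uniform partitions satisfy
both hypotheses. \citet{NKKM2025} assume only the mesh condition for every $s$.
Their proof passes from $h_n=\bigo(N^{-1})$ to $h_n^{2s-1}=\bigo(N^{1-2s})$,
which requires $s\ge1/2$. The next result, proved in
Section~\ref{sec:proof-sharp}, shows that no argument can
avoid~\eqref{eq:spacing}.

\begin{proposition}[Necessity of the spacing condition]\label{prop:sharp}
Let $0<s<1/2$.
\begin{enumerate}
\item[(a)] For $f(x)=x^s$ on $[0,1]$, there are partitions with
$\|\prt_N\|\le3/N$ along which all three estimators grow exponentially in $N$.
\item[(b)] Fix any sequence of partitions, and let $\hat\sigma^2$ be $\CV$ or
$\ML$. Then $\hat\sigma^2=\bigo(N^{1-2s})$ for every $f\in C^{0,s}([0,T])$ with
$f(0)=0$ if and only if \eqref{eq:spacing} holds.
\end{enumerate}
\end{proposition}

\subsection{Random setting}

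\begin{theorem}[Expected rates for fractional Brownian motion]\label{thm:random}
Let $f=F_{l,H}$ with $l\in\{0,1\}$ and $0<H<1$, and put $s=l+H$. Along
quasi-uniform partitions,
\begin{gather*}
  \E\CV=\Theta\big(N^{1-\min\{2s,3\}}\big), \qquad
  \E\ICV=\Theta\big(N^{1-2s}\big), \\
  \E\ML=\Theta\big(N^{1-\min\{2s,2\}}\big).
\end{gather*}
\end{theorem}

The proof is in Section~\ref{sec:proof-random}.

\section{Consequences for credible intervals}\label{sec:credible}

Let $\hat\sigma^2$ be one of the three estimators, with $s_*$ as
in~\eqref{eq:rate}. Write $m_N$ and $k_N$ for the posterior mean and variance
based on $\prt_N$. \citet{NKKM2025} measure calibration by
\[
  R(x,N)\coloneqq\frac{\E[f(x)-m_N(x)]^2}{\E\hat\sigma^2\,k_N(x)},
  \qquad x\in(0,T)\setminus\prt_N .
\]
Credible intervals have the right order of width when $R$ has order one.

\begin{theorem}[Calibration]\label{thm:uq}
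In the setting of Theorem~\ref{thm:random}, let $x=x_{n-1}+th_n$ with $0<t<1$.
Then, uniformly in $n$ and $t$,
\[
  R(x,N)=\big|t^{2s-1}+(1-t)^{2s-1}-1\big|\cdot
  \Theta\big(N^{-2\max\{s-s_*,0\}}\big).
\]
If $s\ge1/2$, it follows that $\sup_x R(x,N)=\Theta(N^{-2\max\{s-s_*,0\}})$. If
$s<1/2$, then $R(x,N)=\Theta(1)$ uniformly for $t$ in any compact subset of
$(0,1)$, but $\sup_xR(x,N)=\infty$.
\end{theorem}

The proof is in Section~\ref{sec:proof-uq}. For $s\ge1/2$ this recovers
Theorem~16 of \citet{NKKM2025} and its ICV counterpart. For $s<1/2$ that theorem
asserts a supremum of order one, and should be replaced by the statement above.
The reason is that, at a small distance $u$ from an input point, the mean squared
error has order $u^{2s}$ while $k_N$ has order $u$. The comparison between the
estimators is unaffected, because their rates differ only when $s>1$.

\section{Conclusion and future work}\label{sec:conclusion}

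ML averages the energies of the subintervals, whereas ICV averages their
failures to be additive. For differentiable $f$, the additive part $\int(f')^2$
of the energy holds ML at the rate $N^{-1}$ and cancels from ICV. CV retains this
part on the last subinterval only, which gives the rate $N^{-2}$. Our argument
depends on the likelihood splitting over subintervals. It would be useful to
find an approximate version of this splitting for smoother kernels.

\section{Proofs}\label{sec:proofs}

Throughout this section $f(0)=0$ and $p\coloneqq 2s-1$. For a function $w$ of
intervals and two adjacent intervals $I$ and $J$, write
\[
  \delta w(I,J)\coloneqq w(I)+w(J)-w(I\cup J).
\]

\subsection{Energy expressions for the estimators}\label{sec:proof-energy}

For a finite non-empty set $X\subset(0,T]$, let $Q_X$ be the sum of the
energies~\eqref{eq:energy} of the intervals between consecutive points of
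$\{0\}\cup X$.

\begin{lemma}\label{lem:energy}
For any $x\in(0,T]\setminus X$,
\[
  f(X)^\top k(X,X)^{-1}f(X)=Q_X
  \qquad\text{and}\qquad
  \frac{[f(x)-m_X(x)]^2}{k_X(x)}=Q_{X\cup\{x\}}-Q_X .
\]
\end{lemma}

\begin{proof}
The increments of Brownian motion are independent centred normal variables whose
variances are the interval lengths. Hence the prior density of $f(X)$ is
proportional to $\exp(-Q_X/2)$, which is the first identity. The conditional
density of $f(x)$ given $f(X)$ is the ratio of the densities for $X\cup\{x\}$ and
$X$. Taking logarithms gives the second identity up to an additive constant
independent of $f$, and $f\equiv0$ shows that the constant is zero.
\end{proof}

Deleting $x_n$ merges $I_n$ with $I_{n+1}$ if $n<N$, and removes $I_N$ if $n=N$.
Therefore
\begin{equation}\label{eq:key}
  N\ML=\sum_{n=1}^N e(I_n), \qquad
  q_n=\delta e(I_n,I_{n+1})\quad(n<N), \qquad
  q_N=e(I_N).
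\end{equation}
If $f$ is continuously differentiable, put
\[
  r(I)\coloneqq\frac1{2|I|}\int_I\int_I[f'(y)-f'(z)]^2\dd y\dd z \ge 0 .
\]
Expanding the square, and then using the additivity of the integral, gives
\begin{equation}\label{eq:variance}
  e(I)=\int_I(f')^2-r(I) \qquad\text{and}\qquad \delta e=-\delta r .
\end{equation}

\subsection{Proof of Theorem~\ref{thm:det}}\label{sec:proof-det}

If $l\ge2$, then $f\in C^{1,1}([0,T])$ and the claimed rates are those for $s=2$.
So we may take $l\in\{0,1\}$. Under either hypothesis on the partitions,
$\sum_n h_n^p=\bigo(N^{1-p})$.

Let $l=0$. Then $0\le e(I)\le L^2|I|^p$. Dropping the negative term of
$\delta e$ in~\eqref{eq:key} gives
\[
  \ICV\le\CV\le2\ML\le\frac{2L^2}{N}\sum_{n=1}^Nh_n^p=\bigo(N^{-p}).
\]

Let $l=1$. Then $0\le r(I)\le L^2|I|^p$. By \eqref{eq:key}
and~\eqref{eq:variance},
\[
  q_n\le r(I_n\cup I_{n+1})=\bigo(N^{-p}) \text{ uniformly in } n<N,
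  \qquad
  q_N\le\int_{I_N}(f')^2=\bigo(N^{-1}).
\]
Thus $\ICV=\bigo(N^{-p})$ and $\CV=\bigo(N^{-p}+N^{-2})$. Finally, summing
\eqref{eq:variance} over the subintervals gives
$N\ML=\int_0^T(f')^2+\bigo(N^{1-p})$, and $p>1$. \qed

\subsection{Proof of Theorem~\ref{thm:random}}\label{sec:proof-random}

By~\eqref{eq:fbm}, the two H\"older bounds just used become exact power laws:
\[
  \E e(I)=|I|^p \quad\text{if } l=0,
  \qquad
  \E r(I)=\frac1{2|I|}\int_I\int_I|y-z|^{2H}\dd y\dd z=c\,|I|^p
  \quad\text{if } l=1 .
\]
The last equality follows by rescaling $I$ to $[0,1]$, and $c>0$ depends only on
$H$. Put $c=1$ when $l=0$. Since $\delta e\ge0$ by Lemma~\ref{lem:energy}, and
$\delta e=-\delta r$ when $l=1$, in both cases
\begin{equation}\label{eq:mean}
  \E\,\delta e(I,J)=c\,|I\cup J|^p\,
  \varphi\bigg(\frac{|I|}{|I\cup J|}\bigg),
  \qquad
  \varphi(t)\coloneqq\big|t^p+(1-t)^p-1\big| .
\end{equation}
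On $(0,1)$ the function $\varphi$ is continuous. It is also positive, because
$p\ne1$ makes $t^p-t$ and $(1-t)^p-(1-t)$ non-zero and of the same sign.
Quasi-uniformity keeps $h_n/(h_n+h_{n+1})$ in a compact subset of $(0,1)$, so
$\E q_n=\Theta(N^{-p})$ uniformly in $n<N$. By~\eqref{eq:key},
\[
  \E\ICV=\Theta(N^{-p}), \qquad
  \E\CV=\Theta(N^{-p})+\frac{\E e(I_N)}{N}, \qquad
  \E\ML=\frac1N\sum_{n=1}^N\E e(I_n).
\]
If $l=0$, then $\E e(I_n)=h_n^p$ and all three are $\Theta(N^{-p})$. If $l=1$,
then \eqref{eq:variance} gives $\E e(I_n)=\int_{I_n}z^{2H}\dd z-ch_n^p$ with
$p>1$. Hence $\E e(I_N)=(T^{2H}+o(1))h_N$ and
$\sum_n\E e(I_n)\to\int_0^Tz^{2H}\dd z$. This gives
$\E\CV=\Theta(N^{-p}+N^{-2})$ and $\E\ML=\Theta(N^{-1})$. \qed

\subsection{Proof of Theorem~\ref{thm:uq}}\label{sec:proof-uq}

Lemma~\ref{lem:energy} with $X=\prt_N$, followed by~\eqref{eq:mean}, gives
\[
  \frac{\E[f(x)-m_N(x)]^2}{k_N(x)}
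  =\E\,\delta e\big([x_{n-1},x],[x,x_n]\big)=c\,h_n^p\,\varphi(t).
\]
Divide by $\E\hat\sigma^2=\Theta(N^{1-2\min\{s,s_*\}})$ to get the first claim.
The others follow because $\varphi$ is positive and continuous on $(0,1)$, and is
bounded exactly when $p\ge0$. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{sec:proof-sharp}

Here $p<0$. None of the preceding proofs depends on this one.

(a) Take $x_1=2^{-N}$, $x_2=2^{1-N}$ and $x_n=n/N$ for $3\le n\le N$. The
function $x^s$ has H\"older constant $1$, and $|I_2\cup I_3|\ge1/N$. So
\[
  e(I_2)=(2^s-1)^2\,2^{-pN} \qquad\text{and}\qquad
  e(I_2\cup I_3)\le|I_2\cup I_3|^p\le N^{-p}.
\]
By~\eqref{eq:key}, each estimator is at least $[e(I_2)-e(I_2\cup I_3)]/N$, which
grows exponentially.

(b) Sufficiency is part of Theorem~\ref{thm:det}. For necessity, the functions in
$C^{0,s}([0,T])$ that vanish at $0$ form a Banach space, normed by the least
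H\"older constant. On it, $N^{p/2}\hat\sigma$ is the Euclidean norm of a bounded
linear map, and by assumption it is bounded in $N$ for each $f$. The uniform
boundedness principle gives a constant $C$ such that $\hat\sigma^2\le CN^{-p}$
for all $N$ and all $f$ in the unit ball.

For a given $N$, apply this to
$f(x)=\operatorname{dist}(x,\{x_0,x_2,x_4,\dots\})^s$, which lies in the unit
ball. For odd $n<N$ we have $f(x_{n\pm1})=0$ and $f(x_n)=\min\{h_n,h_{n+1}\}^s$,
so
\[
  q_n=e(I_n)+e(I_{n+1})\ge\min\{h_n,h_{n+1}\}^p\ge\tfrac12(h_n^p+h_{n+1}^p).
\]
If $N$ is odd, then also $q_N=e(I_N)=h_N^p$. Summing over odd $n$ shows, for both
CV and ML, that $\frac12\sum_{n=1}^Nh_n^p\le N\hat\sigma^2\le CN^{1-p}$. This
is~\eqref{eq:spacing}. \qed

\end{document}
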